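# The exact step-size condition for entropic mirror descent on the simplex, and the limits of over-relaxation in the SMART

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many algorithms for inverse problems are gradient methods in which the Kullback–Leibler distance replaces the Euclidean one. For convex functions that are 1-smooth relative to the entropy, they converge with steps of length at most one. In the Euclidean case any constant step below two may be used. We determine what becomes of the missing range. Let $\gamma_k>0$ be steps fixed in advance, and let $\Gamma_k=\gamma_0+\cdots+\gamma_{k-1}$. On a simplex with at least three vertices, entropic mirror descent converges to a minimizer for every such function if and only if
$$\Gamma_k\to\infty\qquad\text{and}\qquad \gamma_k\le 1+o\!\left(\frac{\log\Gamma_k}{\Gamma_k}\right).$$
Over-relaxation fails even for the simultaneous multiplicative algebraic reconstruction technique (SMART): for each constant step in $(1,2)$ it has an attracting cycle on some consistent system in six unknowns. For positive matrices of projective diameter at most $\Delta$, with arbitrary positive data, the safe constant steps end at $1+\Theta(\log\Delta/\Delta)$ as $\Delta\to\infty$. We also obtain attracting cycles for the Fermi–Dirac and Hellinger kernels. For consistent systems, truncating the residuals restores convergence of the SMART for all constant steps below two.

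## 1. Introduction

Multiplicative iterations are popular in image reconstruction because they preserve positivity at no cost. They are also slow, and an obvious remedy is to raise each correction factor to a power greater than one. We ask when this can be done safely.

Byrne [7] showed that the SMART, Landweber's algorithm and gradient descent belong to one class of sequential unconstrained minimization algorithms, the SUMMA. All three are instances of his interior-point algorithm (IPA),
$$\nabla h(x^{k+1})=\nabla h(x^k)-\gamma\nabla f(x^k), \tag{1.1}$$
also called mirror descent or the Bregman gradient method. Suppose that $f$ and $Lh-f$ are convex; $f$ is then called $L$-smooth relative to $h$. The SUMMA argument covers the steps $\gamma\le1/L$. As is noted in [7, section 13], the Krasnoselskii–Mann theorem covers all $\gamma<2/L$ when $h$ is quadratic.

Bauschke, Bolte and Teboulle [2] connected these two ranges by allowing $\gamma<(1+\alpha)/L$, where $\alpha\in[0,1]$ measures the symmetry of the Bregman distance. For the entropy $\alpha=0$, so nothing is gained. Yet a nondegenerate interior minimizer is locally attracting for all $\gamma<2/L$, and one might expect a better proof to recover the factor of two.

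We show that it cannot, and we find exactly what can be recovered. Dividing $f$ by $L$, we take $L=1$ throughout.

Our main result, theorem 5.1, concerns the entropy on a simplex with at least three vertices. It characterizes the sequences of positive steps, fixed in advance, that give convergence for every relatively 1-smooth convex function. Their partial sums $\Gamma_k$ must diverge, and the excess of $\gamma_k$ over one must be $o(\log\Gamma_k/\Gamma_k)$. No monotonicity or boundedness of the steps is assumed. Thus $\gamma_k=1+100/(k+1)$ always works, while $\gamma_k=1+\log(k+1)/(100(k+1))$ does not. Nor does any sequence that exceeds $1+\epsilon$ infinitely often, however rarely.

The counterexamples in that theorem are built to fit the steps. Our second result, theorem 6.1, shows that the obstruction is already present in the SMART, with constant step and six unknowns. It also determines, up to an absolute constant, how much over-relaxation is safe for positive matrices of a given large projective diameter.

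Sections 2 and 3 introduce the two iterations. Section 4 proves sufficiency of the step-size condition, and section 5 its necessity. Section 6 treats the SMART and section 7 other Bregman distances. We close with related work and a computational remedy.

## 2. The entropic interior-point algorithm (I)

Let $S=\{x\in R^J: x\ge0,\ \sum_jx_j=1\}$ and $h(x)=\sum_jx_j\log x_j$. For $x\ge0$ and $w>0$, let
$$\mathrm{KL}(x,w)=\sum_j\left(x_j\log\frac{x_j}{w_j}+w_j-x_j\right).$$
Denote by $\mathcal F_J$ the class of continuous functions $f:S\to R$, differentiable on the relative interior of $S$, for which $f$ and $h-f$ are convex.

### 2.1. The iteration

Given a positive $x^0\in S$ and steps $\gamma_k>0$, entropic mirror descent [3] is
$$x^{k+1}_j=\frac{x_j^k\exp(-\gamma_kp_j^k)}{Z_k},\qquad p^k=\nabla f(x^k), \tag{2.1}$$
where $Z_k$ makes the entries sum to one. The gradient is determined up to adding the same constant to all its entries, which does not affect (2.1). We write
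$$\Gamma_k=\gamma_0+\cdots+\gamma_{k-1},\qquad \beta_k=\max\{\gamma_k-1,0\}.$$

The following inequality is standard; compare [2, 7, 15].

**Lemma 2.1.** *For $f\in\mathcal F_J$ and $z\in S$,*
$$\gamma_k\big(f(x^{k+1})-f(z)\big)\le \mathrm{KL}(z,x^k)-\mathrm{KL}(z,x^{k+1})+(\gamma_k-1)\mathrm{KL}(x^{k+1},x^k). \tag{2.2}$$

**Proof.** Convexity of $f$ and of $h-f$ gives
$$f(x^{k+1})-f(z)\le\langle p^k,x^{k+1}-z\rangle+\mathrm{KL}(x^{k+1},x^k).$$
From (2.1),
$$\gamma_k\langle p^k,x^{k+1}-z\rangle=\mathrm{KL}(z,x^k)-\mathrm{KL}(z,x^{k+1})-\mathrm{KL}(x^{k+1},x^k).\qquad\square$$

### 2.2. Three properties of the KL distance

Products and exponentials of vectors are taken entry by entry.

**Lemma 2.2.** *Let $x>0$, let $t\ge0$, and let $s$ be a vector with all $s_j\le t$.*

(a) $\mathrm{KL}(xe^s,x)\le(1+t)\,\mathrm{KL}(x,xe^s)$.

(b) *For $\gamma\ge1$,* $\mathrm{KL}(x,xe^{\gamma s})\le\gamma^2e^{(\gamma-1)t}\,\mathrm{KL}(x,xe^s)$.

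(c) *For nonzero $z\ge0$, the distance $\mathrm{KL}(z,cx)$ is minimized over $c>0$ when $cx$ and $z$ have the same sum.*

**Proof.** It suffices to prove (a) and (b) for the scalar $x=1$. The distances in (a) are then $\int_0^sre^r\,dr$ and $\int_0^s(e^r-1)\,dr$. We have $re^r\le(1+r)(e^r-1)$ for $r\ge0$, and $|r|e^r\le1-e^r$ for $r\le0$. Part (b) follows from $e^s-1-s=s^2\int_0^1(1-r)e^{rs}\,dr$. For (c), differentiate in $c$. □

## 3. The relaxed SMART (I)

Let $P$ be a nonnegative matrix with no zero row and with all column sums equal to one. Let $y>0$. The SMART [6, 9] minimizes $\mathrm{KL}(Px,y)$ over $x\ge0$. Its relaxed form is $x^{k+1}=Tx^k$, with $x^0>0$ and
$$(Tx)_j=x_j\exp\Big(\gamma\sum_iP_{ij}\log\frac{y_i}{(Px)_i}\Big). \tag{3.1}$$
For $\gamma=1$ the sequence converges to the minimizer for which $\mathrm{KL}(x,x^0)$ is least [7, theorem 10.1]. We call this vector the *SMART limit*.

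The operator is homogeneous:
$$T(cx)=c^{1-\gamma}Tx,\qquad c>0. \tag{3.2}$$
The ratios of the entries therefore evolve independently of the scale. The normalized iterates satisfy (2.1) for $f(x)=\mathrm{KL}(Px,y)$, and this function is in $\mathcal F_J$ by [7, lemma 10.2]. By (3.2), the scale need not converge when $\gamma\ge2$, so the steps of interest lie in $(1,2)$.

The *projective diameter* of a positive matrix is
$$\Delta(P)=\max_{i,l,j,n}\log\frac{P_{ij}P_{ln}}{P_{in}P_{lj}}.$$

By an *attracting cycle* we mean a periodic orbit, other than a fixed point, for which the Jacobian of the return map has spectral radius less than one. Such a cycle attracts an open set of starting vectors. By the implicit function theorem, it persists under $C^1$-small perturbations of the map.

## 4. The convergence theorem

In this section $J\ge2$ and $f\in\mathcal F_J$. We make two assumptions on the steps.

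**Assumption 1.** $\Gamma_k\to\infty$.

**Assumption 2.** $\beta_k\Gamma_k/\log\Gamma_k\to0$.

They imply $\beta_k\to0$. We consider only indices $k\ge k_0$, where $k_0$ is chosen so that $\beta_k\le1/(2J)$ for all such $k$. Put
$$e_k=f(x^k)-\min f,\qquad t_k=\max_j\log\frac{x_j^{k+1}}{x_j^k}\ge0,\qquad \epsilon_k=\beta_k\mathrm{KL}(x^{k+1},x^k).$$
Applying (2.2) with a minimizer $\hat x$, and then with $x^k$, gives
$$\gamma_ke_{k+1}+\mathrm{KL}(\hat x,x^{k+1})\le\mathrm{KL}(\hat x,x^k)+\epsilon_k, \tag{4.1}$$
$$\gamma_k(e_{k+1}-e_k)\le\epsilon_k-\mathrm{KL}(x^k,x^{k+1}). \tag{4.2}$$

The gap $e_k$ can grow, but only when some entry rises sharply. An entry can rise repeatedly only by falling in between, and entries fall at a bounded rate. This will limit the total growth.

**Lemma 4.1.** *We have $\sum_{k=k_0}^{n-1}t_k=O(\Gamma_n)$. If $\gamma_k>1$, then*
$$\mathrm{KL}(x^k,x^{k+1})\le4e^{\beta_kt_k}e_k. \tag{4.3}$$

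**Proof.** Normalize $p^k$ so that $w=x^ke^{-p^k}$ lies in $S$. Then $w$ is the result of a unit step, so (2.2) gives
$$\langle p^k,x^k\rangle=\mathrm{KL}(x^k,w)\le f(x^k)-f(w)\le e_k. \tag{4.4}$$
By convexity, the value of $f$ at the $j$th vertex is at least $f(x^k)+p_j^k-\langle p^k,x^k\rangle$. Hence $p_j^k\le M$, where $M=\max f-\min f$.

If $\gamma_k\le1$, then $Z_k\le1$ by Jensen's inequality. If $\gamma_k>1$, let $\tau=\max_j(-p_j^k)\ge0$. Then
$$Z_k=\sum_jw_je^{-\beta_kp_j^k}\le e^{\beta_k\tau},\qquad t_k=\gamma_k\tau-\log Z_k\ge\tau.$$
Lemma 2.2(b) and (4.4) now give (4.3).

In both cases $\log Z_k\le\beta_kt_k$. So no $\log x_j$ falls by more than $\gamma_kM+\beta_kt_k$ in this step, while one of them rises by $t_k$. The nonnegative quantity $U_k=-\sum_j\log x_j^k$ therefore satisfies
$$U_{k+1}-U_k\le JM\gamma_k-t_k/2.$$
Summing proves the first assertion. □

Call the step $k$ *mild* if $\beta_k(1+t_k)\le1/2$.

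**Lemma 4.2.** *At a mild step, $0\le\epsilon_k\le2(e_k-e_{k+1})$. At any other step,*
$$e_{k+1}-e_k\le\epsilon_k\le(e^{9\beta_kt_k}-1)e_k.$$

**Proof.** Lemma 2.2(a) gives $\epsilon_k\le\beta_k(1+t_k)\mathrm{KL}(x^k,x^{k+1})$. At a mild step, (4.2) then yields $\epsilon_k\le\gamma_k(e_k-e_{k+1})$, and $\gamma_k\le2$.

At any other step $\gamma_k>1$, and $t_k>1$ because $\beta_k\le1/4$. The first inequality follows from (4.2). With $s=\beta_kt_k$, inequality (4.3) gives $\epsilon_k\le8se^se_k\le(e^{9s}-1)e_k$. □

**Theorem 4.1.** *Under assumptions 1 and 2, for every $f\in\mathcal F_J$ and every positive $x^0\in S$, the sequence (2.1) converges to a minimizer of $f$. Moreover, $e_k\le\Gamma_k^{-1+o(1)}$.*

**Proof.** For large $n$, let $a_n$ be the first $k$ with $\Gamma_k\ge2^n$. Put
$$I_n=\{k:a_n\le k<a_{n+1}\},\qquad A_n=\exp\Big(9\sum_{k\in I_n}\beta_kt_k\Big).$$
On $I_n$ we have $\beta_k=o(n2^{-n})$ uniformly, and $\sum_{I_n}t_k=O(2^n)$ by lemma 4.1. Hence $A_n=2^{o(n)}$.

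By lemma 4.2,
$$e_l\le e_k\exp\Big(9\sum_{i=k}^{l-1}\beta_it_i\Big)\le A_ne_k,\qquad a_n\le k\le l\le a_{n+1}. \tag{4.5}$$
Insert the first of these bounds, with $k=a_n$, into lemma 4.2 and telescope. This shows that the $\epsilon_k$ at the non-mild steps of $I_n$ sum to at most $A_ne_{a_n}$. The total increase of $e_k$ on $I_n$ has the same bound, so its total decrease is at most $2A_ne_{a_n}$. Including the mild steps, we get
$$\sum_{k\in I_n}\epsilon_k\le5A_ne_{a_n}. \tag{4.6}$$

Let $V_n=\mathrm{KL}(\hat x,x^{a_n})$. Sum (4.1) over $I_n$, using (4.5), (4.6) and $\sum_{I_n}\gamma_k\ge2^{n-1}$. We obtain
$$V_{n+1}+\frac{2^{n-1}}{A_n}e_{a_{n+1}}\le V_n+5A_ne_{a_n}. \tag{4.7}$$
For large $n$ we have $5A_n\le2^{n/2}$ and $2^{n-1}/A_n\ge2^{(n+1)/2}$. Therefore $V_n+2^{n/2}e_{a_n}$ is eventually nonincreasing, and the right side of (4.7) is bounded. It follows that $e_{a_n}\le2^{-n+o(n)}$. With (4.5), this gives the stated rate.

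By (4.6), $\sum_k\epsilon_k<\infty$. So (4.1) shows that $\mathrm{KL}(\hat x,x^k)$ converges for every minimizer $\hat x$. Any cluster point $x^*$ is a minimizer, and $\mathrm{KL}(x^*,x^k)\to0$ along a subsequence. The whole sequence of distances thus tends to zero, and $x^k\to x^*$. □

## 5. The entropic interior-point algorithm (II)

Assumption 1 is necessary: if $\Gamma_k$ is bounded and $f(x)=x_1$, the iterates stay away from the minimizers. Suppose then that assumption 1 holds and assumption 2 fails. Let $J\ge3$, and fix any positive $x^0\in S$.

We shall construct a function of $x_1$ and $x_2$ alone. The entry $x_1$ sinks toward zero, while $x_2$ serves as a clock. At a selected long step, the clock switches on a very small term, which makes $x_1$ overshoot.

Put
$$z=1-x_1-x_2,\qquad u=\log(x_1/z),\qquad v=\log(x_2/z).$$
For a function $f(x_1,x_2)$, the iteration (2.1) becomes
$$u_{k+1}=u_k-\gamma_k\partial_1f(x^k),\qquad v_{k+1}=v_k-\gamma_k\partial_2f(x^k). \tag{5.1}$$

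### 5.1. Switches

Fix a smooth function $\omega$, supported in $(-1,1)$ and equal to $\pi/2$ on $[-\frac12,\frac12]$. Let $\theta=\sin^2\omega$. For some constant $C$ we have $(\theta')^2\le C\theta(1-\theta)$ and $|\theta''|\le C$. For small $\eta>0$, define
$$F_\eta(t)=\begin{cases}\mathrm{KL}(t,\eta^7),&0\le t\le\eta^7,\\0,&t\ge\eta^7,\end{cases}\qquad 
g_\eta(x)=\theta\Big(\frac{x_2-\eta}{\eta^3}\Big)F_\eta(x_1).$$
Both $g_\eta$ and its gradient vanish outside
$$G_\eta=\{x:x_1<\eta^7,\ |x_2-\eta|<\eta^3\}.$$

**Lemma 5.1.** *Let $a>0$ and $b\ge0$. Let $\eta_1,\eta_2,\ldots$ be sufficiently small, and either finite in number or tending to zero. Suppose that the intervals $[\eta_n-\eta_n^3,\eta_n+\eta_n^3]$ are disjoint. Then*
$$f(x)=ax_1+bx_2+\tfrac14x_2^2+\sum_ng_{\eta_n}(x) \tag{5.2}$$
*is in $\mathcal F_J$. Its minimum is zero, attained exactly where $x_1=x_2=0$.*

**Proof.** For $0<t<\eta^7$ we have
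$$0\le F_\eta\le\eta^7,\qquad F_\eta''=1/t,\qquad t(F_\eta')^2\le\eta^7.$$
On $G_\eta$, the Hessian form of $g_\eta$ in the direction $(\xi_1,\xi_2)$ is
$$\theta\,\xi_1^2/x_1+2\eta^{-3}\theta'F_\eta'\,\xi_1\xi_2+\eta^{-6}\theta''F_\eta\,\xi_2^2.$$
The middle term has absolute value at most $\theta(1-\theta)\xi_1^2/x_1+C\eta\xi_2^2$. The whole form therefore lies between $-2C\eta\xi_2^2$ and $\xi_1^2/x_1+2C\eta\xi_2^2$.

Suppose all $\eta_n\le1/(4C)$. Then the Hessian form of $f$, where defined, lies between $0$ and
$$\xi_1^2/x_1+\xi_2^2\le\xi_1^2/x_1+\xi_2^2/x_2.$$
The function $f$ is continuous on $S$. On the relative interior it is $C^1$ and locally piecewise smooth. Hence $f$ and $h-f$ are convex. The last assertion holds because every term of (5.2) is nonnegative, and all vanish at $x_1=x_2=0$. □

### 5.2. The clock

We choose $a$ and $b$ according to two cases.

* If $\limsup\gamma_k>1$, there is $c\in(0,1)$ with $\beta_k/\gamma_k\ge c$ on an infinite set $K$ of indices. Take $b=1$.
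* Otherwise the steps are bounded. Since assumption 2 fails, there is $c\in(0,1)$ with $\beta_k/\gamma_k\ge c\log\Gamma_k/\Gamma_k$ on an infinite set $K$. Take $b=0$.

In both cases take $a=8/c$.

**Lemma 5.2.** *Let $f$ have the form (5.2), with finitely many switches, and suppose that $(x_1^k,x_2^k)\to(0,0)$. Then $u_k\sim-a\Gamma_k$ and, as $k\to\infty$ in $K$,*
$$\frac{\beta_k}{\gamma_k}|u_k|\ge(8-o(1))\,|\log x_2^k|. \tag{5.3}$$

**Proof.** Eventually $x_2^k$ lies below all the switches, and then
$$u_{k+1}=u_k-a\gamma_k,\qquad v_{k+1}=v_k-\gamma_k(b+x_2^k/2). \tag{5.4}$$
This gives $u_k\sim-a\Gamma_k$. Note also that $x_2^k\sim e^{v_k}$.

If $b=1$, then $|\log x_2^k|\sim\Gamma_k$. If $b=0$, the steps are bounded, so
$$e^{-v_{k+1}}-e^{-v_k}=(\tfrac12+o(1))\gamma_k.$$
Hence $x_2^k\sim2/\Gamma_k$ and $|\log x_2^k|\sim\log\Gamma_k$. In either case (5.3) follows from the choice of $K$ and $a$. □

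**Lemma 5.3.** *Let $f$ be as in lemma 5.2, and let $l$ be any index. For all sufficiently large $k\in K$, the following holds with $\eta=x_2^k$. The sequence $\tilde x^j$ generated by $f+g_\eta$ from $x^0$ agrees with $x^j$ for $j\le l$, and $\tilde x_1^{k+1}\ge1/3$.*

**Proof.** All estimates are as $k\to\infty$ in $K$, so that $\eta\to0$. By (5.3), $u_k\le(8-o(1))\log\eta$, and therefore $x^k\in G_\eta$. Let $i\le k$ be the first index with $x^i\in G_\eta$. The two sequences agree through index $i$. Since $x_2^i<2\eta$, we have $i\to\infty$. We may thus assume that $i>l$ and that (5.4) holds from $i$ on.

Both $x^i$ and $x^k$ lie in $G_\eta$, so $0\le v_i-v_k=O(\eta^2)$. As $v_j$ is decreasing, $x_2^j\sim\eta$ uniformly for $i\le j\le k$. From (5.4) we conclude that
$$\Gamma_k-\Gamma_i=O(\eta),\qquad u_i=u_k+O(\eta). \tag{5.5}$$

We next follow the new sequence from $i$ to $k$. Its state at index $j$ satisfies $\tilde u_j\le-1$ and $\tilde x_2^j\le2\eta$ when $j=i$. Whenever it does so, the old switches are inactive, and
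$$|\partial_2g_\eta|=O(\eta^4),\qquad -\partial_1g_\eta\le|\log\tilde x_1^j|\le2|\tilde u_j|.$$
It follows that $|\tilde v_{j+1}-\tilde v_j|\le2\gamma_j$ and $\tilde u_{j+1}\le(1-2\gamma_j)\tilde u_j$. By (5.5) and induction, uniformly for $i\le j\le k$,
$$\tilde v_j=v_k+O(\eta),\qquad\tilde u_j\le(1-O(\eta))u_k. \tag{5.6}$$
In particular, $\tilde x_1^j<\eta^7$ and $\tilde x_2^j\sim\eta$, which closes the induction.

At each of these steps, the decreases in $v$ for the two sequences have ratio
$$\frac{b+\tilde x_2^j/2+O(\eta^4)}{b+x_2^j/2}=1+o(1).$$
Hence $\tilde v_k-v_k=o(\eta^2)$, and so $\tilde x_2^k=\eta+o(\eta^3)$. At step $k$ we therefore have $\theta=1$ and $\theta'=0$.

Since $\log\tilde x_1^k\le\tilde u_k$, equation (5.1) gives
$$\tilde u_{k+1}=\tilde u_k-\gamma_k\big(a+\log\tilde x_1^k-7\log\eta\big)\ge\beta_k|\tilde u_k|-\gamma_k\big(a+7|\log\eta|\big).$$
By (5.3) and (5.6), the right side is at least $\gamma_k(1-o(1))|\log\eta|>0$. Also $\tilde v_{k+1}\le\tilde v_k<0$. Thus $\tilde x_1^{k+1}$ is the largest of the three numbers $\tilde x_1^{k+1}$, $\tilde x_2^{k+1}$, $\tilde z^{k+1}$, whose sum is one. □

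### 5.3. Completing the construction

Start with (5.2) and no switches. If $(x_1^k,x_2^k)$ does not tend to $(0,0)$, then $f(x^k)$ does not tend to the minimum, and we are done. Otherwise add a switch by lemma 5.3, at an index $k_1$, and repeat.

At stage $n\ge2$ take $l=k_{n-1}+1$. Choose $k_n>l$ so large that $\eta_n<\eta_{n-1}/2$, and that $2\eta_n<x_2^j$ for all $j\le l$. If the process never stops, lemma 5.1 gives a function $f\in\mathcal F_J$ containing all the switches. Later switches do not affect the earlier iterates, so its sequence has $x_1^{k_n+1}\ge1/3$ for every $n$. Hence $\limsup f(x^k)\ge a/3>\min f$.

Together with theorem 4.1, this proves our main result.

**Theorem 5.1.** *Let $J\ge3$, let $x^0\in S$ be positive, and let $\{\gamma_k\}$ be any sequence of positive numbers. For the iteration (2.1), the following are equivalent.*

(i) *For every $f\in\mathcal F_J$, the values $f(x^k)$ converge to $\min_Sf$.*

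(ii) *For every $f\in\mathcal F_J$, the sequence $\{x^k\}$ converges to a minimizer of $f$.*

(iii) $\Gamma_k\to\infty$ *and* $\displaystyle\limsup_{k\to\infty}\frac{(\gamma_k-1)\Gamma_k}{\log\Gamma_k}\le0$.

The restriction $J\ge3$ is needed. For $J=2$ and $u=\log(x_1/x_2)$, the step has the form $u\mapsto u-\gamma q(u)$, with $q$ nondecreasing and 1-Lipschitz. For constant $\gamma<2$, the Krasnoselskii–Mann theorem applies if $q$ has a zero. Otherwise the iterates move monotonically to the minimizing endpoint.

## 6. The relaxed SMART (II)

In this section the step $\gamma=1+\beta>1$ is constant.

### 6.1. A safe range

Define
$$\chi(s)=e^{-s}-e^{\beta s}+\gamma s.$$
With $z=e^{-s}$, this is the function used by Thibault et al [19] to study over-relaxation of Sinkhorn's algorithm. We have $\chi(0)=\chi'(0)=0$, and $\chi''$ is decreasing, so $\chi(s)/s^2$ is decreasing. Consequently, if $\chi(\Delta)>0$ for some $\Delta>0$, then $\chi''(0)=1-\beta^2>0$ and
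$$\chi(s)\ge\kappa s^2\quad\text{for all }s\le\Delta,\qquad\text{where }\kappa=\chi(\Delta)/\Delta^2. \tag{6.1}$$

**Proposition 6.1.** *Let $P$ be positive, with $\Delta(P)\le\Delta$, and suppose that*
$$e^{(\gamma-1)\Delta}-e^{-\Delta}<\gamma\Delta. \tag{6.2}$$
*Then, for all $y>0$ and $x^0>0$, the relaxed SMART converges to the SMART limit.*

**Proof.** All minimizers $\hat x$ have the same image $\hat y=P\hat x>0$, and hence the same sum. The optimality conditions say that $\hat p=P^T\log(\hat y/y)$ is nonnegative and that $\hat p_j\hat x_j=0$ for all $j$.

For $x>0$, put $s_i=\log(\hat y_i/(Px)_i)$. Then $Tx=x\exp(\gamma P^Ts-\gamma\hat p)$. By Jensen's inequality,
$$\sum_j(Tx)_j\le\sum_i(Px)_ie^{\gamma s_i}=\sum_i\hat y_ie^{\beta s_i}.$$
Therefore
$$\mathrm{KL}(\hat x,x)-\mathrm{KL}(\hat x,Tx)\ge\sum_i\hat y_i\chi(s_i). \tag{6.3}$$

Write $x^k=c_k\bar x^k$, where $\bar x^k$ has the same sum as $\hat x$. For $x=\bar x^k$, some $s_l$ is nonpositive. The definition of $\Delta(P)$ gives $s_i-s_l\le\Delta$, so all $s_i\le\Delta$. By (3.2), (6.1), (6.3) and lemma 2.2(c),
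$$\mathrm{KL}(\hat x,\bar x^k)-\mathrm{KL}(\hat x,\bar x^{k+1})\ge\kappa\sum_i\hat y_is_i^2.$$
Thus $P\bar x^k\to\hat y$, and any cluster point $x^*$ of $\{\bar x^k\}$ is a minimizer. Taking $\hat x=x^*$ shows that $\bar x^k\to x^*$.

Since $T\bar x^k\to x^*$, equation (3.2) gives $\log c_{k+1}=-\beta\log c_k+o(1)$. As $\beta<1$, we get $c_k\to1$, so $x^k\to x^*$.

We identify the limit as in [7]. The vector $\log(x^k/x^0)$ lies in the range of $P^T$, so $\mathrm{KL}(\hat x,x^0)-\mathrm{KL}(\hat x,x^k)$ is the same for all minimizers $\hat x$. Hence
$$\mathrm{KL}(\hat x,x^0)-\mathrm{KL}(x^*,x^0)=\lim_k\big(\mathrm{KL}(\hat x,x^k)-\mathrm{KL}(x^*,x^k)\big)\ge0.\qquad\square$$

### 6.2. A piecewise affine cycle

In logarithmic coordinates, each entry of $Px$ behaves like a maximum. We first construct a cycle for a map built from maxima, and then realize it in the SMART. The map is a ring of five variables, each of which depresses the next. Odd inhibitory rings are a familiar source of oscillation [11].

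Let $m$ be a large integer. Put
$$n=m^2-4m+7,\qquad N=n+2m+1,\qquad \mu=\frac{62}{m},$$
$$\delta=\frac{2(7n-5)}{n(n-1)},\qquad a=10+(N+1)\delta,\qquad K=\frac{(1+\mu)(m+1)}{1-(-\mu)^{m+4}}.$$
As $m\to\infty$, we have $n\delta\to14$, $N\delta\to14$, $a\to24$, $K/m\to1$ and $\mu K\to62$. Define $\Phi:R^5\to R^5$ by
$$\begin{aligned}
\Phi_1(u)&=u_1-(\max\{u_1,u_5-8\}-a),\\
\Phi_2(u)&=u_2-\tfrac12(\max\{u_2,u_1\}-a+2\delta),\\
\Phi_3(u)&=u_3-(\max\{u_3,u_2\}-3),\\
\Phi_4(u)&=u_4-(\max\{u_4,u_3,0\}-2),\\
\Phi_5(u)&=u_5-(1+\mu)\max\{u_5,u_4\}.
\end{aligned} \tag{6.4}$$

**Lemma 6.1.** *For large $m$, the map $\Phi$ has a nonconstant $N$-periodic orbit $\{u^k\}$. Along it, the largest term of each maximum in (6.4) exceeds the others by at least $1/2$.*

**Proof.** Read indices modulo $N$, and define the orbit as follows.

* $u_1^k=a$, except that $u_1^{N-1}=2a+8-\mu K$.
* $u_2^k=10-k\delta$ for $0\le k\le N-1$.
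* $u_3^k=3-7k+\frac12\delta k(k-1)$ for $0\le k\le n$, and $u_3^k=3$ for $n<k\le N$.
* $u_4^k=2k-2m-1$ for $1\le k\le m+1$; $u_4^k=2$ for $m+2\le k\le n+1$; and $u_4^k=n+3-k$ for $n+1\le k\le N+1$.
* $u_5^{N-3+i}=-K(-\mu)^i$ for $0\le i\le m+4$, and $u_5^{k+1}=u_5^k-(1+\mu)u_4^k$ for $m+1\le k\le N-4$.

The two prescriptions for $u_5^{N-3}$ agree. Indeed,
$$\sum_{k=m+1}^{N-4}u_4^k=1+2(n-m)+(m-2)(7-2m)=m+1,$$
and $K$ was chosen to fit this sum. We now check the five equations in turn.

*First equation.* We have $u_5^{N-2}=62+o(1)$, and $u_5^k\le o(1)$ at all other times. So $u_5-8$ is selected at $k=N-2$, which gives $u_1^{N-1}=-6+o(1)$. At all other times $u_1$ is selected, and its next value is $a$. The smallest margin is $2+o(1)$.

*Second equation.* For $k\ne N-1$, the term $u_1=24+o(1)$ is selected, and $u_2$ falls by $\delta$. At $k=N-1$, the term $u_2=-4+o(1)$ is selected, with margin $2+o(1)$. Its next value is $\frac12(u_2^{N-1}+a)-\delta=10$.

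*Third equation.* We have $u_3^1=-4$ and $u_3^n=-2$. By convexity in $k$, $u_3^k\le-2$ for $1\le k\le n$. For $0\le k<n$, it follows that $u_3^k-u_2^k=u_3^{k+1}-3\le-5$. So $u_2$ is selected, and the recursion holds. For $n\le k<N$, we have $u_2^k=-4+o(1)$ and $u_3^k\ge-2$. So $u_3$ is selected, and its next value is $3$.

*Fourth equation.* The selected term is $0$ for $1\le k\le m$, is $u_4$ for $m+1\le k\le n$, and is $u_3=3$ for $n<k\le N$. Every margin is at least one. Accordingly, $u_4$ rises by two, is set to two, or falls by one.

*Fifth equation.* At $k=N-3$, the term $u_5=-K$ exceeds $u_4=5-2m$ by $(1+o(1))m$. For $N-2\le k\le N+m$, we have $u_5^k\ge-o(1)$ and $u_4^k\le-1$. At all these times $u_5$ is selected and is multiplied by $-\mu$.

At $k=m+1$ we have $u_5=o(1)$ and $u_4=1$. While $u_4\ge0$ thereafter, $u_5\le-1+o(1)$. Once $u_4<0$, the entry $u_5$ increases and $u_4$ decreases, up to the time $N-4$. At that time $u_5=-K+(1+\mu)u_4\le u_4-K$. Thus $u_4$ is selected for $m+1\le k\le N-4$, with margin at least $1-o(1)$. □

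The map $\Phi$ is affine on each cube $Q_k=\{u:\|u-u^k\|_\infty\le1/8\}$. Let $D_k$ be its Jacobian there, and let $M=D_{N-1}\cdots D_0$.

**Lemma 6.2.** *There is $R=O(N^4)$, with $R\ge1$, such that $\|D_{l-1}\cdots D_k\|_\infty\le R$ for $0\le k\le l\le N$. In the norm $\|\xi\|_*=\max_i(20R)^{-i}|\xi_i|$, we have $\|M\|_*\le3/4$.*

**Proof.** The $D_k$ have bounded entries, and their diagonal entries lie in $[-1,1]$. They are lower triangular, except for the $(1,5)$ entry of $D_{N-2}$. The first column of $D_{N-1}$ is zero, so deleting this exceptional entry does not change $D_{N-1}D_{N-2}$.

In a product of lower triangular $5\times5$ matrices, each term contains at most four off-diagonal factors. This gives the bound $O(N^4)$. A product whose leftmost factor is $D_{N-2}$ is larger by at most a constant factor.

The matrix $M$ is lower triangular, with diagonal $0,\ \frac12,\ 0,\ 0,\ (-\mu)^{m+4}$. Hence $\|M\|_*\le\frac12+4R/(20R)<\frac34$. □

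### 6.3. Realizing the cycle

**Proposition 6.2.** *There are absolute constants $m_0$ and $C_1$ with the following property. If $m\ge m_0$ and $1+124/m\le\gamma<2$, then the relaxed SMART has an attracting cycle for some $y>0$ and some positive $6\times6$ matrix $P$ with $\Delta(P)\le C_1m\log m$.*

**Proof.** Put $u_0=0$. For $1\le i\le5$, write
$$\Phi_i(u)=u_i-\tau_i\Big(\max_{0\le j\le5}(u_j-c_{ij})-b_i\Big),$$
where $\tau=(1,\frac12,1,1,1+\mu)$ and $b=(a,a-2\delta,3,2,0)$. Here $c_{15}=8$,
$$c_{ii}=c_{21}=c_{32}=c_{43}=c_{40}=c_{54}=0,$$
and all remaining $c_{ij}$ equal $3m$. Along the orbit, all entries are below $63$, and all the maxima in (6.4) are at least $-2m$. The added terms therefore change neither $\Phi$ on the cubes nor the margins.

Let $(d_0,\ldots,d_5)=(70,4,3,2,1,0)$. Let $\lambda=C_0\log m$, where $C_0$ is a large absolute constant. For $1\le i\le5$ and $0\le j\le5$, define
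$$P_{ij}=\frac{\tau_i}{\gamma}e^{-\lambda(c_{ij}+d_j-d_i)},\qquad y_i=\frac{\tau_i}{\gamma}e^{\lambda(d_i+b_i)},$$
and set
$$P_{0j}=1-\sum_{i=1}^5P_{ij},\qquad y_0=e^{70\lambda}.$$
For $j\ne i$, the number $c_{ij}+d_j-d_i$ lies between $1$ and $3m+70$. Since $1+2\mu\le\gamma<2$, we have $P_{0j}\ge\mu/2-5e^{-\lambda}\ge\mu/4$. Thus $P$ is positive, its columns sum to one, and $\Delta(P)=O(m\lambda)$.

Parametrize the positive rays by the vectors $x_j=e^{\lambda(u_j+d_j)}$. By (3.2), the operator $T$ induces the map
$$\Psi_j(u)=u_j-\gamma\sum_{i=0}^5(P_{ij}-P_{i0})\rho_i(u),\qquad\rho_i=\frac1\lambda\log\frac{(Px)_i}{y_i}.$$
For $i\ge1$,
$$\rho_i(u)=\frac1\lambda\log\sum_je^{\lambda(u_j-c_{ij})}-b_i.$$
On each $Q_k$ the margins are at least $1/4$. There $\rho_i$ differs from $\max_j(u_j-c_{ij})-b_i$ by $O(e^{-\lambda/4})$ in the $C^1$ norm, and $\rho_i=O(m)$. The term $x_0$ dominates row zero, so $\rho_0=O(e^{-\lambda})$ in $C^1$. Finally, for $i\ge1$ we have $\gamma P_{ii}=\tau_i$, while the other entries of row $i$ are at most $e^{-\lambda}$. Consequently,
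$$\|\Psi-\Phi\|_{C^1(Q_k)}\le\epsilon=O(me^{-\lambda/4}). \tag{6.5}$$

Consider the ball $\|\xi\|_*\le(20R)^{-7}$. By choosing $C_0$ large, we can make $\epsilon$ smaller than any prescribed power of $1/m$. Lemma 6.2 and induction on $k\le N$ give
$$\|\Psi^k(u^0+\xi)-u^k\|_\infty\le R(\|\xi\|_\infty+N\epsilon)<1/8,$$
so these iterates remain in the cubes. The same induction, applied to the errors and their derivatives, gives
$$\Psi^N(u^0+\xi)=u^0+M\xi+O(RN\epsilon),\qquad D\Psi^N=M+O(R^2N\epsilon).$$
Both $R$ and $N$ are bounded by powers of $m$. For a suitable $C_0$, the map $\Psi^N$ is therefore a contraction of the ball about $u^0$ into itself, with constant $7/8$ in the norm $\|\cdot\|_*$. So $\Psi$ has an attracting cycle.

By (3.2), each step multiplies $\log x_0$ by $1-\gamma$ and adds a smooth function of $u$. Since $|1-\gamma|<1$, the cycle lifts to an attracting cycle of $T$. □

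### 6.4. Consistent data and the uniform start

Fix $\gamma\in(1,2)$, and take $P$ and $y$ from proposition 6.2. For small $\kappa>0$, let
$$\tilde P=\begin{bmatrix}(1-\kappa)P\\ \kappa I\end{bmatrix},\qquad\tilde y=\begin{bmatrix}(1-\kappa)y\\ \kappa\mathbf 1\end{bmatrix}.$$
Near the cycle, the new SMART operator is a $C^1$-small perturbation of the old one, so the cycle persists.

The new objective contains the term $\kappa\,\mathrm{KL}(x,\mathbf 1)$, so its minimizer $\hat x$ is positive. Hence $\tilde P^T\log(\tilde P\hat x/\tilde y)=0$. Replacing $\tilde y$ by $\tilde P\hat x$ therefore leaves the operator unchanged and makes the system consistent. With $\hat x$ held fixed, a further small perturbation makes $\tilde P$ positive, while preserving its rank and the cycle.

The basin of the cycle is open, and it is a cone by (3.2). It thus contains a vector of positive integers $(n_j)$. Repeat column $j$ of the matrix $n_j$ times, and start the SMART at $\mathbf 1$. The sums over the groups of equal columns then follow the original iteration, started at $(n_j)$.

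Condition (6.2) holds whenever $\Delta>1$ and $0<\beta\le\log\Delta/\Delta$. In proposition 6.2, for large $\Delta$, we may take $m=\lfloor\Delta/(C_1\log\Delta)\rfloor$. We collect the conclusions.

**Theorem 6.1.** *Consider the relaxed SMART, with constant step $\gamma$ and matrices whose columns sum to one.*

(a) *Let $\Delta>1$ and $1<\gamma\le1+\log\Delta/\Delta$. For every positive $P$ with $\Delta(P)\le\Delta$, and all $y>0$ and $x^0>0$, the iteration converges to the SMART limit.*

(b) *There is an absolute constant $C$ such that, for all sufficiently large $\Delta$ and all $\gamma\in[1+C\log\Delta/\Delta,\,2)$, the iteration has an attracting cycle for some $y>0$ and some positive $6\times6$ matrix with $\Delta(P)\le\Delta$.*

(c) *For every $\gamma\in(1,2)$, the iteration has an attracting cycle for some positive $12\times6$ system $y=Px$ whose solution is unique and positive. There is also a positive consistent system, with more columns, for which the iteration started at $\mathbf 1$ does not converge.*

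Part (b) does not assert that the data are consistent, and part (c) gives no bound on $\Delta(P)$.

## 7. Other Bregman distances, and bounds on $x$

Bounds on the entries of $x$ are imposed in [7, section 11] by means of the Fermi–Dirac entropy. Over-relaxation fails there too, already in two variables.

Let $\varphi$ be smooth on an open interval $D$ with a finite left endpoint. Assume that $\varphi''>0$ and that $\varphi'$ maps $D$ onto $R$. Assume also that, at the left endpoint, $\varphi$ has a finite limit and $(\varphi')^2/\varphi''\to0$. These conditions hold for
$$t\log t,\qquad t\log t+(1-t)\log(1-t),\qquad -\sqrt{1-t^2}.$$

**Theorem 7.1.** *Let $\varphi$ be as above, and let $h(x)=\varphi(x_1)+\varphi(x_2)$. For each $\gamma>1$ there are $\nu>0$ and a smooth function $f$ on $D^2$, with $f-\nu h$ and $h-f$ convex, for which the iteration (1.1) has an attracting cycle.*

**Proof.** For small $\epsilon>0$, put
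$$r=1-\gamma\epsilon,\qquad s_0=\tfrac12,\qquad s_{k+1}=rs_k-1\quad(0\le k<N),\qquad\theta_0=\frac{3/2+r|s_N|}{\gamma(|s_N|-2)}.$$
As $\epsilon\to0$, we have $|s_N|\to N-\frac12$. We may therefore fix a large $N$, and then a small $\epsilon$, so that
$$s_N<-3,\qquad\theta_0+3\epsilon<1,\qquad|r-\gamma\theta_0|<1.$$

Choose smooth functions $\sigma$ and $\tau$ on $D$, with compactly supported derivatives, as follows. Let $\sigma=0$ where $\varphi'\le-1$, and $\sigma=1$ where $\varphi'\ge1$. Let $\tau'=1$ where $|\varphi'|\le1$. For small $\delta>0$, the Hessian of $\delta\sigma(x_1)\tau(x_2)$ lies between $-\frac\epsilon2\nabla^2h$ and $\frac\epsilon2\nabla^2h$. Fix such a $\delta$, small enough that the numbers
$$v_k=\frac{\gamma\delta\,r^{k-1}}{1-r^{N+1}},\qquad1\le k\le N+1,$$
are less than one. Put $v_0=v_{N+1}$.

Choose a smooth $\vartheta:D\to[0,1]$ that equals $1$ on a neighbourhood of $\{\varphi'\le v_N\}$, and $0$ on a neighbourhood of $\{\varphi'\ge v_{N-1}\}$. Put $\theta=\theta_0\vartheta^2$.

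Let $\Lambda$ be smooth, concave and nondecreasing, with $\Lambda(s)=s+2$ for $s\le-3$ and $\Lambda(s)=0$ for $s\ge-1$. For $a>2$, define $F$ by $F'=a\Lambda(\varphi'/a)$, with $F=0$ where $\varphi'\ge-a$. Finally, let
$$f(x)=\epsilon h(x)+\frac a\gamma x_1-\delta\sigma(x_1)\tau(x_2)+\theta(x_2)F(x_1).$$

We have $0\le F''\le\varphi''$. Concavity gives $|\Lambda(s)|\le|s|\Lambda'(s)$. The endpoint conditions then imply that, uniformly as $a\to\infty$,
$$(F')^2\le o(1)F'',\qquad0\le F\le\int_{\{\varphi'<-a\}}|\varphi'|=o(1).$$
The mixed term in the Hessian form of $\theta F$ thus has absolute value at most $\epsilon\theta F''\xi_1^2+o(1)(\vartheta')^2\xi_2^2$. Since $\vartheta'$ has compact support, for large $a$ we obtain
$$\tfrac\epsilon4\nabla^2h\le\nabla^2f\le(\theta_0+3\epsilon)\nabla^2h\le\nabla^2h.$$

Use the coordinates $s=\varphi'(x_1)/a$ and $v=\varphi'(x_2)$. Near the points $(s_k,v_k)$, $0\le k\le N$, we have $\sigma'=\theta'=0$ and $\tau'=1$. There the iteration is
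$$s\mapsto rs-1-\gamma\theta\Lambda(s),\qquad v\mapsto rv+\gamma\delta\sigma.$$
Among these points, $\sigma$ is nonzero only at $k=0$, and $\theta\Lambda$ only at $k=N$. The choice of $\theta_0$ sends $s_N$ to $s_0$, and $rv_0+\gamma\delta=v_1$. So the points form a cycle. Its multipliers are $r^N(r-\gamma\theta_0)$ and $r^{N+1}$, both less than one in absolute value. □

## 8. Related work

### 8.1. Relative smoothness

The condition that $Lh-f$ be convex underlies the IPA in [7], and was developed further by Birnbaum, Devanur and Xiao [4], in [2], and by Lu, Freund and Nesterov [15]. Byrne and Lee [8] enlarged the SUMMA class. These works give sufficient conditions for convergence. The closest to ours is [2], which for the entropy allows no step beyond $1/L$. We know of no earlier necessary and sufficient condition for arbitrary step sequences in this setting.

### 8.2. Counterexamples

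Dragomir et al [10] proved that the $O(1/k)$ rate cannot be improved over all pairs $(f,h)$. Bolte and Pauwels [5] constructed a nonconvergent Bregman sequence. In both works the kernel $h$ is part of the construction; in ours it is prescribed.

Palaiopanos, Panageas and Piliouras [17] found cycles and chaos for multiplicative weights in congestion games, by reducing to maps of an interval. By the remark after theorem 5.1, a mechanism on the simplex with two vertices cannot operate within our class at constant steps below two.

### 8.3. Long steps and over-relaxation

For Euclidean gradient descent, suitable predetermined schedules with occasional long steps improve the worst-case bounds (Grimmer [12]; Altschuler and Parrilo [1]). Theorem 5.1 shows that such schedules lose even the guarantee of convergence in the entropic geometry. It does not restrict steps chosen from the iterates, such as the Polyak steps studied in [13].

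Over-relaxed iterative scaling is considered by Salakhutdinov and Roweis [18], and longer steps in the related Blahut–Arimoto algorithm by Matz and Duhamel [16]. For Sinkhorn's algorithm, Thibault et al [19] safeguard the relaxation parameter, and Lehmann et al [14] give a safe range in terms of Hilbert's projective metric. Proposition 6.1 and the next section adapt these ideas to the SMART.

## 9. Computation

Inequality (6.3) shows that only rows with a large ratio $\hat y_i/(Px)_i$ can prevent progress. For consistent data $\hat y=y$ is known, and these ratios can simply be truncated.

**Proposition 9.1.** *Let $P$ be as in section 3, with zero entries allowed, and let $y=Px$ have a nonnegative solution. Let $1<\gamma<2$, and choose $s>0$ with $\chi(s)>0$; every sufficiently small $s$ will do. For any $x^0>0$, the iteration*
$$x_j^{k+1}=x_j^k\exp\Big(\gamma\sum_iP_{ij}s_i^k\Big),\qquad s_i^k=\min\Big\{\log\frac{y_i}{(Px^k)_i},\,s\Big\},$$
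*converges to the SMART limit.*

**Proof.** Let $\hat x$ be a nonnegative solution. Jensen's inequality gives
$$\mathrm{KL}(\hat x,x^k)-\mathrm{KL}(\hat x,x^{k+1})\ge\sum_i\Big(\gamma y_is_i^k-(Px^k)_i\big(e^{\gamma s_i^k}-1\big)\Big)\ge\sum_iy_i\chi(s_i^k).$$
The last step is an equality in the rows that are not truncated. In the other rows it follows from $(Px^k)_i\le y_ie^{-s}$.

By (6.1), the sequence is bounded and all $s_i^k\to0$, so $Px^k\to y$. Taking $\hat x$ to be a cluster point shows that the whole sequence converges. The limit is identified as in proposition 6.1. □

We have not determined the best constant in theorem 6.1(b), nor the analogue of theorem 5.1 for kernels other than the entropy on the simplex.
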